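\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\toep}{Toep}
\DeclareMathOperator{\tr}{tr}

\title{Toeplitz Covariance Estimation Beyond Gaussians:\\
Hard Rulers and the Role of Strict Stationarity}
\author{Claude}
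\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to estimate a $d\times d$ Toeplitz covariance matrix to relative spectral error $\eps\le 1/10$ when each sample is read only on a \emph{ruler}, a set of positions that realizes every distance. Eldar, Li, Musco and Musco proved that $\Otilde(d/\eps^2)$ Gaussian samples suffice on every ruler. They remarked that their results extend to sub-gaussian vectors, and conjectured that they extend further.

We show that this extension fails for general sub-gaussian vectors. For all large $d$ we give an explicit ruler with $O(\sqrt d)$ marks on which every estimator needs $\Omega(d^{3/2}/\eps^2)$ samples. For fixed $\alpha\in(1/2,1]$ and $\gamma>0$, there are rulers with $O(d^\alpha)$ marks that need $\Omega(d^{1+\alpha-\gamma}/\eps^2)$ samples. The exponents $3/2$ and $1+\alpha$ cannot be increased.

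We then show that the bound $\Otilde(d/\eps^2)$ does hold on every ruler if the sub-gaussian vector is \emph{strictly} stationary. No independence or mixing between its entries is needed. Here the tail assumption is essential. Among strictly stationary vectors with a sufficiently large constant sub-exponential norm and with sub-gaussian norm at most $K$, where $K$ exceeds a universal constant, the worst ruler with $O(\sqrt d)$ marks needs $\widetilde\Theta(d\min(K^2,\sqrt d)/\eps^2)$ samples.
\end{abstract}

\section{Introduction}

Let $x\in\R^d$ be a centered random vector whose covariance $T$ is Toeplitz, so that $T_{j,k}$ depends only on $|j-k|$. To identify $T$ it is enough to observe $x$ on a \emph{ruler}: a set $R$ of positions, or \emph{marks}, with a pair at every distance $0,\ldots,d-1$. Rulers can have as few as $O(\sqrt d)$ marks. This is the principle behind sparse antenna arrays and compressive covariance sensing \cite{Moffet,PV,RATL}, where $R$ is fixed by the hardware.

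Eldar, Li, Musco and Musco \cite{ELMM} analyzed such schemes using three measures of cost:
\begin{description}
\item[1. Vector sample complexity (VSC).] The number $n$ of independent copies of $x$.
\item[2. Entry sample complexity (ESC).] The number $|R|$ of entries read in each copy.
\item[3. Total sample complexity (TSC).] The product $n|R|$.
\end{description}
They proved that for Gaussian $x$, \emph{every} ruler gives spectral error $\eps\norm T_2$ with VSC $\Otilde(d/\eps^2)$. In Section 2 of their paper they add that their results hold whenever $x=T^{1/2}y$ for an isotropic sub-gaussian $y$, and they conjecture similar bounds for wider classes of distributions.

There is good reason to expect this. For unstructured covariance matrices, a bound on the kurtosis of linear forms already gives the Gaussian sample complexity up to logarithms \cite{MZ}. We show that rulers behave differently: the distributional assumption changes the \emph{exponent} of $d$.

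\subsection{Our contributions in brief}

We first construct a ruler $R^\star$ with $O(\sqrt d)$ marks on which sub-gaussian estimation requires VSC $\Omega(d^{3/2}/\eps^2)$. Its TSC is therefore $\Omega(d^2/\eps^2)$, which is the cost of reading everything and ignoring the Toeplitz structure. There are denser rulers that are harder still, with VSC approaching $d^2/\eps^2$. These bounds hold for all estimators.

A Toeplitz covariance means that second moments are shift invariant. In many applications the whole distribution is shift invariant, that is, $x$ is strictly stationary. We prove that for sub-gaussian $x$ this assumption alone restores VSC $\Otilde(d/\eps^2)$ on every ruler. The proof rests on a second moment inequality for quadratic forms in stationary sequences, Theorem~\ref{thm:quad}.

Finally, we show that strict stationarity does not help on $R^\star$ when the tails are only sub-exponential. We determine the dependence on the sub-gaussian norm between these two cases, up to logarithmic factors. Table~\ref{tab} summarizes the bounds.

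\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Distribution & ESC & VSC, every ruler & VSC, some ruler\\
\midrule
Gaussian & any & $\Otilde(d)$ \cite{ELMM} & $\Omega(d)$ \cite{ELMM}\\
\midrule
\multicolumn{4}{c}{\bf Toeplitz covariance only}\\
sub-gaussian & $O(\sqrt d)$ & $\Otilde(d^{3/2})$ (Thm.~\ref{thm:char}) & $\Omega(d^{3/2})$ (Thm.~\ref{thm:hard})\\
sub-gaussian & $O(d^\alpha)$ & $\Otilde(d^{1+\alpha})$ (Thm.~\ref{thm:char}) & $\Omega(d^{1+\alpha-\gamma})$ (Thm.~\ref{thm:dense})\\
\midrule
\multicolumn{4}{c}{\bf strictly stationary}\\
sub-gaussian & any & $\Otilde(d)$ (Thm.~\ref{thm:statup}) & $\Omega(d)$ (Thm.~\ref{thm:statlow})\\
sub-exponential & $O(\sqrt d)$ & $\Otilde(d^{3/2})$ (Thm.~\ref{thm:char}) & $\Omega(d^{3/2})$ (Thm.~\ref{thm:statlow})\\
sub-exp.\ and $K$-sub-gaussian & $O(\sqrt d)$ & $\Otilde(K^2d)$ (Thm.~\ref{thm:statup}) & $\Omega(K^2d)$ (Thm.~\ref{thm:statlow})\\
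\bottomrule
\end{tabular}
\caption{Bounds for Problem~\ref{prob}, with a factor $1/\eps^2$ omitted, for large $d$ and $\eps\le1/10$. Unspecified tail parameters are sufficiently large universal constants. The numbers $\alpha\in(1/2,1]$ and $\gamma>0$ are fixed. In the last row $K$ lies between a universal constant and $d^{1/4}$.}
\label{tab}
\end{table}

\subsection{Comparison to prior work}

The analysis in \cite{ELMM} uses the Hanson--Wright inequality. It applies to $x=T^{1/2}y$ when the entries of $y$ are \emph{independent} and sub-gaussian \cite{RV}, and our results do not affect that reading of their remark, or their Gaussian theorems. They show that the remark is false under the usual definition of an isotropic sub-gaussian vector. The conjectured extension therefore fails for every wider class, if it is to cover all sparse rulers.

The earlier lower bounds for rulers that we know of \cite{ELMM,CC} use Gaussian instances, so they cannot exceed $\Otilde(d/\eps^2)$. Ours are polynomially larger. They concern rulers that we design to be hard, and we have not optimized the constants. Theorem~\ref{thm:char} gives a convex program that determines, up to logarithmic factors, how hard a given ruler is. It shows, for instance, that the standard nested ruler keeps the Gaussian rate.

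\section{Discussion of Results}

All random vectors are centered. We say that $x\in\R^d$ has \emph{moment growth} $\psi$ if
\[
\norm{\ip zx}_{L_p}\le\psi(p)\,\norm{\ip zx}_{L_2}\qquad\text{for all }z\in\R^d\text{ and }p\ge2 .
\]
It is \emph{$K$-sub-gaussian} if it has moment growth $K\sqrt p$, and \emph{$K$-sub-exponential} if it has moment growth $Kp$. It has \emph{kurtosis constant} $\kappa$ if $\norm{\ip zx}_{L_4}\le\kappa\norm{\ip zx}_{L_2}$ for all $z$. We always take $K,\kappa\ge1$. For invertible $T$, the vector $x$ is sub-gaussian exactly when $x=T^{1/2}y$ with $y$ isotropic and sub-gaussian. We call $x$ \emph{strictly stationary} if it is distributed as $d$ consecutive terms of a strictly stationary sequence.

\begin{problem}[Covariance estimation on a ruler]\label{prob}
Fix a ruler $R$ and a class of distributions on $\R^d$ with Toeplitz covariances. Let $x^{(1)},\ldots,x^{(n)}$ be independent samples from an unknown member of the class, with covariance $T$. Given only their entries in $R$, output $\tilde T$ such that $\norm{T-\tilde T}_2\le\eps\norm T_2$ with probability at least $1-\delta$.
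\end{problem}

Our upper bounds hold for $d\ge2$, $\eps\in(0,1]$ and $\delta\in(0,1/3]$. Our lower bounds hold for $\delta=1/3$ and apply to arbitrary randomized algorithms.

\subsection{What is known}

Let $\mu_R(s)$ count the pairs $(j,k)\in R^2$ with $j-k=s$. For Gaussian samples, \cite{ELMM} gives VSC $\Otilde(\Delta(R)/\eps^2)$, where the \emph{coverage coefficient} $\Delta(R)$ is within a constant factor of $\sum_{|s|<d}1/\mu_R(s)$. This sum is at most $2d$ for every ruler. The same paper gives a lower bound of $\Omega(d/\eps^2)$ for rulers with $O(\sqrt d)$ marks. Cheng and Chen \cite{CC} show that the coverage coefficient also governs the Gaussian minimax rate near white noise, for rulers whose coverage is suitably balanced.

\subsection{What is new: general sub-gaussian vectors}

\begin{theorem}[A hard sparse ruler]\label{thm:hard}
For every sufficiently large $d$ there is an explicit ruler $R^\star$ with $O(\sqrt d)$ marks such that, for all $\eps\in(0,1/10]$, Problem~\ref{prob} on $R^\star$ for $2$-sub-gaussian distributions requires $n=\Omega(d^{3/2}/\eps^2)$.
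\end{theorem}

The hard distributions are mixtures of centered Gaussians whose covariances all lie between $\frac12I$ and $\frac72I$. The main task is to find a ruler and a Toeplitz matrix $E$ with $\norm E_2=\Omega(d)$ whose restriction $E_R$ to the ruler has norm $O(d^{1/4})$. The entries of $E$ must be biased when each distance is counted once, yet behave like random signs on the ruler. We arrange this by giving each distance in a window three colors, and using the fact that two of the three must agree.

Adding marks to a ruler cannot make it harder. However, a larger budget of marks allows a ruler to cover the distances in a more fragmented way.

\begin{theorem}[Hard rulers of every density]\label{thm:dense}
Fix $\alpha\in(1/2,1]$ and $\gamma>0$. For every sufficiently large $d$ there is a ruler with $O(d^\alpha)$ marks on which, for all $\eps\in(0,1/10]$, Problem~\ref{prob} for $2$-sub-gaussian distributions requires $n=\Omega(d^{1+\alpha-\gamma}/\eps^2)$. The implied constants depend only on $\alpha$ and $\gamma$.
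\end{theorem}

To see that these exponents are the largest possible, we identify the quantity that replaces $\Delta(R)$.

\begin{definition}[Weighting]
A \emph{weighting} of a ruler $R$ is a symmetric matrix $W\in\R^{d\times d}$, supported on $R\times R$, with $\sum_{j-k=s}W_{j,k}=1$ for all $|s|<d$. The \emph{uniform weighting} has $W_{j,k}=1/\mu_R(j-k)$ for $j,k\in R$. We write $\nu(R)$ for the least nuclear norm of a weighting of $R$.
\end{definition}

\begin{theorem}[Sample complexity of a given ruler]\label{thm:char}
For every ruler $R$ we have $\nu(R)^2\le2d|R|$, and Problem~\ref{prob} for distributions with kurtosis constant $\kappa$ can be solved with
\[
n=O\left(\frac{\kappa^4\,\nu(R)^2\log(d/\delta)}{\eps^2}\right).
\]
For $2$-sub-gaussian distributions and $\eps\le1/10$, it requires $n=\Omega\big(\nu(R)^2/(\eps^2\log^2d)\big)$.
\end{theorem}

For example, let $d=k^2$ and take the nested ruler $A\cup B$ \cite{PV}, where $A=\{0,\ldots,k-1\}$ and $B=\{k-1,2k-1,\ldots,d-1\}$. The weighting $\one_A\one_B^\top+\one_B\one_A^\top-\one_{A\cap B}\one_{A\cap B}^\top$ shows that $\nu\le2\sqrt d+1$. So this ruler and $R^\star$ have the same size and coverage coefficient up to constants, while their sub-gaussian sample complexities differ by a factor $\widetilde\Theta(\sqrt d)$.

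\subsection{What is new: strictly stationary vectors}

The distributions behind Theorem~\ref{thm:hard} fluctuate only at the positions of the ruler. A strictly stationary distribution would have to fluctuate in the same way on every translate of the ruler. Sub-gaussian tails rule this out.

\begin{theorem}[Strict stationarity restores near linear VSC]\label{thm:statup}
For every ruler, Problem~\ref{prob} for strictly stationary $K$-sub-gaussian distributions with kurtosis constant $\kappa$ can be solved with
\[
n=O\left(\frac{K^2\kappa^2\,d\log d\,\log(d/\delta)}{\eps^2}\right).
\]
One may always take $\kappa=2K$.
\end{theorem}

The estimator needs only a variance bound for quadratic forms, which is a statement about fourth moments. It is therefore natural to suspect that $K$ could be replaced by $\kappa$. This is not so.

\begin{theorem}[Stationary lower bounds]\label{thm:statlow}
There is a universal constant $K_0$ such that the following holds for all sufficiently large $d$ and all $\eps\in(0,1/10]$. Consider Problem~\ref{prob} on $R^\star$ for strictly stationary distributions.
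\begin{enumerate}
\item For $K\ge K_0$, the distributions that are both $K_0$-sub-exponential and $K$-sub-gaussian require $n=\Omega\big(d\min(K^2,\sqrt d)/\eps^2\big)$.
\item For $\beta\in[1,2]$, the distributions with moment growth $K_0p^{1/\beta}$ require $n=\Omega(d^{1/2+1/\beta}/\eps^2)$.
\end{enumerate}
\end{theorem}

The distributions in part 1 have kurtosis constant $4K_0$, so Theorems~\ref{thm:char} and~\ref{thm:statup} match that bound up to a factor $O(\log^2d)$. Part 2 shows that relaxing tails of order $e^{-t^2}$ to tails of order $e^{-t^\beta}$, for any fixed $\beta<2$, costs a power of $d$.

\subsection{Related work}

Toeplitz estimation from full samples is studied in \cite{CRZ,KR}. Kabanava and Rauhut \cite{KR} treat distributions with the convex concentration property, for which Adamczak \cite{Adamczak} proved a Hanson--Wright inequality. They also ask about distributions with only four moments. Work following \cite{ELMM} has addressed low-rank matrices \cite{LLMM,MS} and quantized samples \cite{XY,CC}.

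It is well known that mixtures of Gaussians can violate the Hanson--Wright inequality; see \cite{Zajkowski} for bounds on quadratic forms in dependent sub-gaussian variables. This alone does not give a lower bound for estimation, as the nested ruler shows. Variance bounds for quadratic forms in dependent sequences, such as Yaskov's \cite{Yaskov}, assume that dependence decays with distance. Theorem~\ref{thm:quad} does not. Its use of Talagrand's comparison theorem to extract more from sub-gaussianity than bounded moments follows an idea of Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}. The rescaling step in its proof resembles the degree reweighting used in spectral refutation \cite{HKM}.

Our hard rulers use the Rudin--Shapiro sequence \cite{Rudin}. The denser ones also use Behrend's spheres \cite{Behrend} to produce induced matchings, in the manner of Ruzsa and Szemer\'edi \cite{RS}.

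\subsection{Open questions}

\noindent\textbf{Intermediate tails.} For $1<\beta<2$ we do not know whether the exponent $1/2+1/\beta$ in Theorem~\ref{thm:statlow} is the largest possible among rulers with $O(\sqrt d)$ marks.

\smallskip\noindent\textbf{Individual rulers.} Theorem~\ref{thm:statup} is nearly tight for the worst ruler. Can its factor $d$ be replaced by $\Delta(R)$ for every ruler?

\section{Notation and Preliminaries}

\noindent\textbf{Indexing.} Coordinates are indexed by $[d]=\{0,\ldots,d-1\}$. Intervals of positions or distances contain only integers. We write $B-A=\{b-a:a\in A,\ b\in B\}$, so $R\subseteq[d]$ is a ruler when $R-R\supseteq[d]$. The restrictions of a vector and a matrix to $R$ are $x_R$ and $M_R$.

\smallskip\noindent\textbf{Matrices.} The spectral, Frobenius and nuclear norms are $\norm\cdot_2$, $\norm\cdot_F$ and $\norm\cdot_*$. For $a\in\R^d$, the matrix $\toep(a)$ has entries $a_{|j-k|}$, and $L_a(f)=\sum_{|s|<d}a_{|s|}\cos(2\pi fs)$.

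\smallskip\noindent\textbf{Miscellaneous.} The letter $C$ denotes a universal constant that may change between lines. The notations $\Otilde$ and $\widetilde\Theta$ hide powers of $\log(d/\eps)$.

\subsection{Fourier analytic tools}

\begin{fact}\label{fact:symbol}
Let $\mathcal F=\{j/(8d):0\le j<8d\}$. For all $a\in\R^d$,
\[
\norm{\toep(a)}_2\le\sup_f|L_a(f)|\le2\max_{f\in\mathcal F}|L_a(f)|
\qquad\text{and}\qquad
|L_a(0)|\le(3+\log_2d)\norm{\toep(a)}_2 .
\]
\end{fact}
These estimates are standard. We prove them in Appendix~\ref{app:symbol}.

\begin{fact}[Rudin--Shapiro sequence \cite{Rudin}]\label{fact:rs}
There are explicit signs $\rho_0,\rho_1,\ldots$ such that $\big|\sum_{j<N}\rho_je^{2\pi ijf}\big|\le5\sqrt N$ for all $N$ and all real $f$.
\end{fact}

\subsection{Concentration bounds}

In the next two facts $g$ is a standard Gaussian vector.

\begin{fact}[Matrix Gaussian series, {\cite[Theorem 4.1.1]{Tropp}}]\label{fact:nck}
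Let $H$ be a linear map into $d_1\times d_2$ matrices with $\E H(g)H(g)^\top\preceq I$ and $\E H(g)^\top H(g)\preceq I$. Then $\E\norm{H(g)}_2\le\sqrt{2\log(d_1+d_2)}$.
\end{fact}

\begin{fact}[Talagrand's comparison theorem \cite{Talagrand}; see {\cite[Eq.~(3)]{DHPT}}]\label{fact:tal}
Let $X$ be a centered random vector with $\norm{\ip zX}_{L_p}\le K\sqrt p\,\norm z_2$ for all $z$ and all $p\ge2$. Then every seminorm $N$ satisfies $\norm{N(X)}_{L_4}\le CK\,\E N(g)$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.4.5]{Vershynin}}]\label{fact:sign}
At least half of all $d_1\times d_2$ sign matrices have spectral norm at most $C(\sqrt{d_1}+\sqrt{d_2})$.
\end{fact}

\section{Covariance Estimation by Weighted Ruler}

One algorithm gives both of our upper bounds. As in \cite{CRZ,KR,ELMM}, the error is controlled through the polynomial $L_a$, where $T=\toep(a)$. For a weighting $W$ and $f\in\R$, put $W^f_{j,k}=W_{j,k}\cos(2\pi f(j-k))$. Every diagonal of $W$ sums to one, so $\E\,x^\top W^fx=L_a(f)$. We estimate this expectation by the classical median of means.

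\begin{algorithm}[H]
\caption{\textsc{Toeplitz covariance estimation by weighted ruler}}\label{alg}
{\bf input}: Samples $x^{(1)}_R,\ldots,x^{(n)}_R$.\\
{\bf parameters}: A weighting $W$ of $R$ and an odd number of batches $J$.
\begin{algorithmic}[1]
\State Split the samples into $J$ batches of equal size.
\State For each $f\in\mathcal F$, average $x^\top W^fx$ over each batch, and let $\hat L(f)$ be the median of the averages.
\State Find $\tilde a\in\R^d$ minimizing $\max_{f\in\mathcal F}|L_{\tilde a}(f)-\hat L(f)|$ by linear programming.
\State \Return $\tilde T=\toep(\tilde a)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accuracy of Algorithm~\ref{alg}]\label{lem:alg}
Suppose that $\E(x^\top W^fx)^2\le V\norm T_2^2$ for all $f$, where $V\ge1$. Then Algorithm~\ref{alg} solves Problem~\ref{prob} with $n=O(V\log(d/\delta)/\eps^2)$.
\end{lemma}
\begin{proof}
Use batches of size $\lceil64V/\eps^2\rceil$. By Chebyshev's inequality, each batch average is within $\eps\norm T_2/4$ of $L_a(f)$ with probability at least $3/4$. By Hoeffding's inequality, the median is this close with probability at least $1-e^{-J/8}$. For $J\ge8\log(8d/\delta)$, this holds on all of $\mathcal F$ with probability at least $1-\delta$. The choice of $\tilde a$ then gives $\max_{f\in\mathcal F}|L_{a-\tilde a}(f)|\le\eps\norm T_2/2$, and Fact~\ref{fact:symbol} finishes the proof.
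\end{proof}

\subsection{Application to vectors with bounded kurtosis}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:char}]
The uniform weighting has rank at most $|R|$ and squared Frobenius norm $\sum_{|s|<d}1/\mu_R(s)\le2d$. Hence $\nu(R)^2\le2d|R|$.

Now choose $W$ with $\norm W_*=\nu(R)$, and note that $\nu(R)\ge\tr W=1$. The matrix $W^f$ is the average of two conjugates of $W$ by diagonal unitary matrices, so $\norm{W^f}_*\le\nu(R)$. If $W^f=\sum_i\sigma_iv_iv_i^\top$ is its eigendecomposition, then
\[
\norm{x^\top W^fx}_{L_2}\le\sum_i|\sigma_i|\,\norm{\ip{v_i}x}_{L_4}^2\le\kappa^2\nu(R)\norm T_2 .
\]
Apply Lemma~\ref{lem:alg}.
\end{proof}

\subsection{Application to strictly stationary vectors}

Under strict stationarity we can replace the nuclear norm by a mixed norm, which is $\ell_1$ along each diagonal and $\ell_2$ across diagonals. For a matrix with at most one nonzero entry on each diagonal, this is the Frobenius norm, as in the Hanson--Wright inequality.

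\begin{theorem}[Quadratic forms in stationary sequences]\label{thm:quad}
Let $d\ge2$, and let $x\in\R^d$ be strictly stationary and $K$-sub-gaussian, with kurtosis constant $\kappa$ and covariance $T$. For every $M\in\R^{d\times d}$,
\[
\E(x^\top Mx)^2\le CK^2\kappa^2\log d\cdot\norm T_2^2\cdot\sum_{|s|<d}\Big(\sum_{j-k=s}|M_{j,k}|\Big)^2 .
\]
\end{theorem}
\begin{proof}
Rescale so that $\norm T_2=1$ and the sum over $s$ equals $1$. Let $X\in\R^{2d}$ consist of $2d$ consecutive terms of the underlying stationary sequence. Each half of $X$ is distributed as $x$, so the triangle inequality gives
\begin{equation}\label{eq:double}
\norm{\ip zX}_{L_p}\le K\sqrt{2p}\,\norm z_2\qquad\text{and}\qquad\norm{\ip zX}_{L_4}\le\sqrt2\,\kappa\norm z_2 .
\end{equation}
For $t\in[d]$, let $M_t$ be the $2d\times2d$ matrix that contains $M$ in rows and columns $t,\ldots,t+d-1$ and is zero elsewhere. For $z\in\R^{2d}$, let $G(z)$ be the $d\times2d$ matrix whose row $t$ is $z^\top M_t$. By strict stationarity,
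\begin{equation}\label{eq:shifts}
d\cdot\E(x^\top Mx)^2=\sum_{t\in[d]}\E(X^\top M_tX)^2=\E\norm{G(X)X}_2^2 .
\end{equation}

We first study $G$ at a standard Gaussian vector $g$. For $v\in\R^d$, each diagonal of $\sum_tv_tM_t$ is the convolution of $v$ with the corresponding diagonal of $M$. Young's inequality therefore gives
\[
\E\norm{G(g)^\top v}_2^2=\Big\|\sum_tv_tM_t\Big\|_F^2\le\norm v_2^2\sum_s\Big(\sum_{j-k=s}|M_{j,k}|\Big)^2=\norm v_2^2 .
\]
Thus $\E G(g)G(g)^\top\preceq I$. The other variance matrix, $S=\E G(g)^\top G(g)$, may have large norm, but it has the same trace, so $\tr S\le d$. Put
\[
P=(I+S)^{1/2}\qquad\text{and}\qquad H(z)=G(z)P^{-1}.
\]
Then $\E H(g)^\top H(g)=P^{-1}SP^{-1}\preceq I$. Also $\E H(g)H(g)^\top\preceq I$, because $P^{-2}\preceq I$. Fact~\ref{fact:nck}, Fact~\ref{fact:tal} for the seminorm $z\mapsto\norm{H(z)}_2$, and \eqref{eq:double} yield
\[
\big(\E\norm{H(X)}_2^4\big)^{1/2}\le CK^2\log d .
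\]
Applying \eqref{eq:double} to the rows $P_j$ of $P$,
\[
\big(\E\norm{PX}_2^4\big)^{1/2}\le\sum_j\norm{\ip{P_j}X}_{L_4}^2\le2\kappa^2\tr(P^2)\le6\kappa^2d .
\]
Since $G(X)X=H(X)\,PX$, the Cauchy--Schwarz inequality bounds \eqref{eq:shifts} by $CK^2\kappa^2d\log d$. Dividing by $d$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:statup}]
Let $W$ be the uniform weighting. Its entries are nonnegative, so every diagonal of $W^f$ has $\ell_1$ norm at most $1$. By Theorem~\ref{thm:quad}, Lemma~\ref{lem:alg} applies with $V=CK^2\kappa^2d\log d$.
\end{proof}

\section{Lower Bounds}

All of our lower bounds compare the covariances $2I$ and $2I+\eta E$ for a Toeplitz matrix $E$. We add noise whose conditional covariance on $R$ varies from sample to sample in the direction $E_R$, and this variation hides the perturbation. Section~\ref{sec:mask} makes this precise. Sections~\ref{sec:assemble} and~\ref{sec:hex} construct $R^\star$ and $E$, and Section~\ref{sec:stat} constructs noise that is strictly stationary.

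\subsection{Masking a perturbation}\label{sec:mask}

Let $\varphi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\varphi(t)=0$ otherwise. Then $\varphi^2$ is a symmetric probability density, familiar from the van Trees inequality \cite{Tsybakov}, and $\int(\varphi')^2=\pi^2/4$.

\begin{definition}[Mask]\label{def:mask}
Let $E\neq0$ be symmetric and Toeplitz. Let $\omega$ be a random variable with finitely many values, and let $\xi$ be an independent vector with finitely many i.i.d.\ entries of density $\varphi^2$. A random vector $w\in\R^d$ is a \emph{mask for $(R,E)$ of cost $\Gamma$} if:
\begin{enumerate}
\item Given $(\omega,\xi)$, we have $w\sim\normal(0,\Sigma_\omega(\xi))$, where each $\Sigma_\omega$ is an affine map.
\item $\E ww^\top=I$.
\item For each $\omega$ there is a vector $c_\omega$ with $\norm{c_\omega}_2\le\Gamma$ and $\Sigma_\omega(c_\omega)_R-\Sigma_\omega(0)_R=E_R$.
\end{enumerate}
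\end{definition}

\begin{lemma}\label{lem:mask}
Let $w$ be such a mask, let $\eps\le1/10$, and put $\eta=5\eps/\norm E_2$. For $b\in\{0,1\}$, let $\mathcal D_b$ be the law of $w+g_b$, where $g_b\sim\normal(0,I+b\eta E)$ is independent of $(w,\omega,\xi)$. Any algorithm that solves Problem~\ref{prob} on $R$ for both $\mathcal D_0$ and $\mathcal D_1$ uses
\[
n\ge\frac{\norm E_2^2}{600\,\Gamma^2\eps^2}.
\]
\end{lemma}
\begin{proof}
We have $\norm{\eta E}_2\le1/2$, so $g_1$ is well defined. The covariances $T_b=2I+b\eta E$ are Toeplitz and satisfy $\norm{T_1-T_0}_2=5\eps>\eps\norm{T_0}_2+\eps\norm{T_1}_2$. No output is correct for both, so the total variation distance between the two laws of the observed data is at least $1/3$.

Under $\mathcal D_b$ and given $(\omega,\xi)$, the vector $x_R$ is Gaussian with covariance
\[
I+b\eta E_R+\Sigma_\omega(\xi)_R=I+\Sigma_\omega(\xi+b\eta c_\omega)_R .
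\]
So $x_R$ can be generated from the pair $(\omega,\xi+b\eta c_\omega)$ by a rule that does not depend on $b$. It suffices to compare the two laws of this pair. For real $a$,
\[
\int\varphi(t)\varphi(t-a)\,dt=1-\frac12\int\big(\varphi(t)-\varphi(t-a)\big)^2dt\ge1-\frac{\pi^2a^2}8 .
\]
Multiplying over the entries of $\xi$ and averaging over $\omega$, the two laws have Hellinger affinity $A\ge1-\pi^2\eta^2\Gamma^2/8$. For $n$ samples, the squared total variation distance is at most $1-A^{2n}\le n\pi^2\eta^2\Gamma^2/4$. This must be at least $1/9$, which gives the bound.
\end{proof}

If we do not ask for strict stationarity, one mixing variable is enough.

\begin{lemma}\label{lem:simple}
Let $R$ be a ruler, let $E\ne0$ be symmetric and Toeplitz, and let $\eps\le1/10$. Problem~\ref{prob} on $R$ for $2$-sub-gaussian distributions requires $n\ge\norm E_2^2/(600\,\eps^2\norm{E_R}_2^2)$.
\end{lemma}
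\begin{proof}
Since $R$ is a ruler, $E_R\ne0$. Let $N$ be $E_R/\norm{E_R}_2$, padded with zeros to size $d\times d$. For a scalar $\xi$, take $\Sigma(\xi)=I+\xi N$. This defines a mask of cost $\norm{E_R}_2$. Given $\xi$, a sample from $\mathcal D_b$ is Gaussian with covariance $T_b+\xi N\preceq\frac53T_b$. A standard Gaussian has $L_p$ norm at most $\sqrt p$, so $\mathcal D_b$ is $2$-sub-gaussian. Apply Lemma~\ref{lem:mask}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:char}]
Since $R$ is a ruler, $\toep(e)_R\mapsto L_e(0)$ is a well defined linear functional on a subspace of the symmetric $R\times R$ matrices. Its extensions to the whole space are exactly the inner products with weightings of $R$. By the Hahn--Banach theorem and the duality of the spectral and nuclear norms, some $e$ has $\norm{\toep(e)_R}_2=1$ and $L_e(0)=\nu(R)$. Fact~\ref{fact:symbol} gives $\norm{\toep(e)}_2\ge\nu(R)/(3+\log_2d)$. Apply Lemma~\ref{lem:simple}.
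\end{proof}

\subsection{Assembling a ruler from blocks}\label{sec:assemble}

We will support $E$ on one window of distances. The next lemma lets us choose exactly which pairs of marks realize the distances in that window.

\begin{definition}[Block system]
Let $Z$ be a positive integer. A \emph{block system of width $Z$} consists of a function $\phi:\Z\to\R$ that vanishes outside $(-Z,Z)$, and pairs $(A_1,B_1),\ldots,(A_m,B_m)$ of subsets of $[-2Z,2Z]$ with $\bigcup_i(B_i-A_i)\supseteq(-Z,Z)$. Its \emph{block matrices} are $\Phi_i=(\phi(b-a))_{a\in A_i,\,b\in B_i}$.
\end{definition}

\begin{lemma}\label{lem:assemble}
Take a block system and any $d\ge1000mZ$. Let $D$ be the largest multiple of $2Z$ that is at most $0.3d$. Put $t_i=2D+10Zi$, and let $E_{j,k}=\phi(|j-k|-D)$. Then $\norm E_2\ge|\sum_s\phi(s)|/\sqrt3$, and there is a ruler $R\subseteq[d]$ such that:
\begin{enumerate}
\item $|R|\le Cd/\sqrt Z+\sum_i(|A_i|+|B_i|)$.
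\item For $1\le i\le m$, the marks within $3Z$ of $t_i$ are exactly $t_i+A_i$, and the marks within $3Z$ of $t_i+D$ are exactly $t_i+D+B_i$.
\item $E_R$ equals $\Phi_i$ on $(t_i+A_i)\times(t_i+D+B_i)$, and vanishes outside these blocks and their transposes. In particular, $\norm{E_R}_2=\max_i\norm{\Phi_i}_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $D\ge298mZ$ and $\frac{10}3D\le d\le3.4D$. The submatrix of $E$ with rows $[0,Z)$ and columns $[D-Z,D+2Z)$ has size $Z\times3Z$, and each of its rows sums to $\sum_s\phi(s)$. Testing it against all-ones vectors gives the bound on $\norm E_2$.

Fix $R_0\subseteq[0,Z]$ of size $O(\sqrt Z)$ with $R_0-R_0=[-Z,Z]$. For instance, with $k=\lceil\sqrt Z\rceil$, take $[0,k)$ and the integers in $[0,Z]$ congruent to $Z$ modulo $k$. Let $R$ be the union of:
\begin{itemize}
\item[(a)] the sets $2Zj+R_0$, for $0\le j<D/(2Z)$;
\item[(b)] the sets $P+R_0$, for $P\in\{2D,\ \lfloor2.7D\rfloor,\ d-1-Z\}$;
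\item[(c)] the sets $t_i+A_i$ and $t_i+D+B_i$, for $1\le i\le m$.
\end{itemize}
This gives property 1. The marks in (a) realize the distances $[0,D-Z]$. Together with $P+R_0$, they realize $[P-D+Z,P+Z]$. Consecutive values of $P$ differ by less than $D$, so these three intervals cover $[D+Z,d-1]$. The marks in (c) realize the remaining window $(D-Z,D+Z)$. Hence $R$ is a ruler.

It remains to find all pairs of marks whose distance lies in the window. The marks in (a) lie in $[0,D-Z]$ and all other marks are at least $2D$, so no such pair involves (a). The other marks lie in four intervals:
\[
[2D,\,2.1D],\qquad[2.6D,\,2.8D],\qquad[3D,\,3.1D],\qquad[3.3D,\,3.4D].
\]
The first contains $t_0+R_0$ and the sets $t_i+A_i$, and the third contains the sets $t_i+D+B_i$. The second and fourth each contain one copy of $R_0$. Only the first and third intervals can produce a distance in the window. A mark with index $i\ge0$ in the first and a mark with index $i'\ge1$ in the third have distance within $4Z$ of $D+10Z(i'-i)$. This can lie in the window only if $i=i'$, which proves property 3. Property 2 follows from the same description, since the $t_i$ are $10Z$ apart.
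\end{proof}

\subsection{The hard sparse ruler}\label{sec:hex}

Fix a positive integer $q$, and put $Q=4q+1$ and $Z=4q^2+3q+1$. Define the \emph{color} of an integer $u$ by $h(u)=\rho_{u+q}$ if $|u|\le q$, and set $h(u)=0$ otherwise. By Fact~\ref{fact:rs}, the Fourier series of $h$ is bounded by $5\sqrt{2q+1}\le9\sqrt q$. Therefore
\begin{equation}\label{eq:flat}
\text{every finite submatrix of }\big(h(v-u)\big)_{u,v\in\Z}\text{ or }\big(h(-u-v)\big)_{u,v\in\Z}\text{ has norm at most }9\sqrt q .
\end{equation}
The same fact shows that the sum of $h$ over any interval is at most $18\sqrt q$ in absolute value.

We view integers as points of the plane through the linear map $\iota(y)=y_1+Qy_2$ on $\Z^2$. It is a bijection from the strip $\{|y_1|\le2q\}$ onto $\Z$, and it maps the rectangle $\{|y_1|\le2q,\ |y_2|\le q\}$ onto $(-Z,Z)$. Define three linear forms and a hexagon by
\[
\lambda_1(y)=y_1,\qquad\lambda_2(y)=y_2,\qquad\lambda_3(y)=-y_1-y_2,\qquad
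\mathcal H=\{y\in\Z^2:\max_i|\lambda_i(y)|\le q\}.
\]
A point of $\mathcal H$ has three colors $h_i=h(\lambda_i(y))\in\{\pm1\}$. For $y$ in the strip, set
\[
\phi(\iota(y))=\begin{cases}\frac12(1-h_1h_2-h_1h_3-h_2h_3)&\text{if }y\in\mathcal H,\\0&\text{otherwise.}\end{cases}
\]
On $\mathcal H$ this is $-1$ when all three colors agree and $+1$ otherwise.

For $1\le i<j\le3$, let $y_{ij}(u,v)$ be the unique point of $\Z^2$ with $\lambda_i=u$ and $\lambda_j=v$. Explicitly,
\[
y_{12}(u,v)=(u,v),\qquad y_{13}(u,v)=(u,-u-v),\qquad y_{23}(u,v)=(-u-v,u).
\]
The \emph{block of type $(i,j)$} on sets $\mathcal U,\mathcal V\subseteq[-2q,2q]$ is the pair
\[
A=\{\iota(y_{ij}(0,-v)):v\in\mathcal V\},\qquad B=\{\iota(y_{ij}(u,0)):u\in\mathcal U\}.
\]
Its differences are the numbers $\iota(y_{ij}(u,v))$, and its elements have absolute value at most $2qQ\le2Z-2$. We use eight blocks:
\begin{itemize}
\item Six \emph{active} blocks, one for each type $(i,j)$ and color $\sigma\in\{\pm1\}$, with $\mathcal U=\mathcal V=h^{-1}(\sigma)$.
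\item Two \emph{silent} blocks. The first has type $(1,2)$, with $\mathcal U=\{q<|u|\le2q\}$ and $\mathcal V=[-q,q]$. The second has type $(1,3)$, with $\mathcal U=[-q,q]$ and $\mathcal V=\{q<|v|\le2q\}$.
\end{itemize}

\begin{lemma}\label{lem:hex}
This is a block system of width $Z$. The silent block matrices are zero. An active block matrix of color $\sigma$ has entries $-\sigma h(-u-v)$, and so has norm at most $9\sqrt q$. If $q$ is at least a universal constant $q_0$, then $\sum_s\phi(s)\ge q^2$.
\end{lemma}
\begin{proof}
Let $y$ lie in the rectangle. If $|y_1|>q$, the first silent block realizes $\iota(y)$. If $|y_1|\le q$ and $|\lambda_3(y)|>q$, the second does. Otherwise $y\in\mathcal H$. Two of its three colors agree, so an active block realizes $\iota(y)$.

In all eight blocks the points $y_{ij}(u,v)$ lie in the strip, so the formula for $\phi$ applies to them. In a silent block they lie outside $\mathcal H$. In an active block $h_i=h_j=\sigma$ and the third form equals $-u-v$. If $|u+v|\le q$, the formula gives $-\sigma h(-u-v)$. If $|u+v|>q$, both $\phi$ and $h(-u-v)$ vanish. The norm bound is \eqref{eq:flat}.

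Finally, $|\mathcal H|=3q^2+3q+1$. When $\lambda_i$ is fixed on $\mathcal H$, the form $\lambda_j$ ranges over an interval. Hence $|\sum_{\mathcal H}h_ih_j|\le(2q+1)\cdot18\sqrt q$, and $\sum_s\phi(s)\ge\frac32q^2-O(q^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $q=\lfloor\sqrt d/300\rfloor$. Since $Z\le8q^2$ and $m=8$, Lemma~\ref{lem:assemble} applies to the system above. Call the resulting ruler $R^\star$ and the resulting matrix $E^\star$. For large $d$,
\begin{equation}\label{eq:star}
|R^\star|=O(\sqrt d),\qquad\norm{E^\star}_2\ge q^2/2,\qquad\norm{E^\star_{R^\star}}_2\le9\sqrt q .
\end{equation}
Lemma~\ref{lem:simple} gives $n=\Omega(q^3/\eps^2)=\Omega(d^{3/2}/\eps^2)$.
\end{proof}

Theorem~\ref{thm:dense} follows by taking a product of this system with one built from spheres. The details are in Appendix~\ref{app:dense}.

\subsection{A strictly stationary mask}\label{sec:stat}

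A stationary mask must work wherever the ruler is placed. The structure of the active blocks makes this possible. In a block of type $(i,j)$, the form $\lambda_i$ is constant on $A$, the form $\lambda_j$ is constant on $B$, and the block matrix depends only on the third form. We create the required correlation with Gaussian variables indexed by the third form. We then multiply them by random signs indexed by $\lambda_i$ or $\lambda_j$. These signs make the noise white, but they are constant on each side of the block, so the correlation there survives up to a sign.

Keep $q,Q,Z,D$ as in the proof of Theorem~\ref{thm:hard}, and fix an integer $1\le r\le q$. The parameter $r$ trades the cost of the mask against its tails. Let $\mathcal I=[-4q,4q]$ and $\mathcal B=[-2q,2q]^2$. The map $\iota$ is a bijection from $\mathcal B$ onto the $Q^2$ integers of absolute value at most $8q^2+4q$. Define
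\[
\Psi=\frac1{9\sqrt q}\big(h(b-a)\big)_{a,b\in\mathcal I},
\]
so that $\norm\Psi_2\le1$ by \eqref{eq:flat}. Let $\mathcal S$ be the set of matrices $U\in\{\pm1\}^{\mathcal I\times r}$ with $\norm U_2\le C_1\sqrt q$. By Fact~\ref{fact:sign}, we can choose a universal $C_1$ so that $\mathcal S$ contains at least half of all such sign matrices. The set $\mathcal S$ is invariant under negating any row.

\medskip\noindent\textbf{Tiles.} Let $1\le i<j\le3$, and let $k$ be the remaining index. A \emph{tile of type $(i,j)$} is the following random function $Y:\Z\to\R$. Draw $U$ and $V$ uniformly from $\mathcal S$, and draw $\xi_1,\ldots,\xi_r$ with density $\varphi^2$, all independently. Given these, draw independent pairs
\[
(g^\tau,\bar g^\tau)\sim\normal\left(0,\begin{bmatrix}I&\xi_\tau\Psi\\\xi_\tau\Psi^\top&I\end{bmatrix}\right),\qquad\tau=1,\ldots,r,
\]
with $g^\tau,\bar g^\tau\in\R^{\mathcal I}$. For $y\in\mathcal B$, set
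\[
Y(\iota(y))=\frac1{\sqrt r}\sum_{\tau=1}^rU_{\lambda_i(y),\tau}\;g^\tau_{\lambda_k(y)},\qquad
Y(D+\iota(y))=\frac1{\sqrt r}\sum_{\tau=1}^rV_{\lambda_j(y),\tau}\;\bar g^\tau_{\lambda_k(y)} .
\]
We call the disjoint sets $\iota(\mathcal B)$ and $D+\iota(\mathcal B)$ the left and right \emph{halves} of the tile. Outside them, $Y=0$.

\medskip\noindent\textbf{The process.} Let $\mathcal O=Q^2\Z+\iota(\{-q,q\}^2)$, which is a union of four distinct residue classes modulo $Q^2$. Take independent tiles $Y^{o,i,j}$, one of each type for each $o\in\mathcal O$. Let $\theta$ be independent of them and uniform on $\{0,\ldots,Q^2-1\}$. Define
\[
w_s=\frac1{\sqrt{24}}\sum_{o\in\mathcal O}\ \sum_{i<j}Y^{o,i,j}(s-o-\theta),\qquad s\in\Z .
\]
Every integer lies in exactly $4\cdot3\cdot2=24$ of the translated halves. For fixed $\theta$, the law of this sequence is invariant under shifts by $Q^2$. Averaging over $\theta$ makes it strictly stationary. Let $w$ be its restriction to $[d]$. Theorem~\ref{thm:statlow} follows from two lemmas.

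\begin{lemma}\label{lem:cost}
The vector $w$ is a mask for $(R^\star,E^\star)$ of cost $216\sqrt{6rq}$.
\end{lemma}

\begin{lemma}\label{lem:moments}
For all unit vectors $z$ and all $p\ge2$, we have $\norm{\ip zw}_{L_p}\le C\sqrt{p\,(1+\min(p,q)/r)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:statlow}]
Apply Lemma~\ref{lem:mask} to $w$. Every positive semidefinite Toeplitz matrix extends to the covariance of a stationary Gaussian sequence, by the Carath\'eodory--Toeplitz theorem. So $\mathcal D_0$ and $\mathcal D_1$ are strictly stationary. By Lemma~\ref{lem:cost} and \eqref{eq:star}, they require
\[
n=\Omega\big(q^3/(r\eps^2)\big).
\]
Their covariances are at least $I$, and their Gaussian parts have covariance at most $\frac32I$. By Lemma~\ref{lem:moments}, both have moment growth
\[
\psi(p)=K_0\sqrt{p\,\max\big(1,\min(p,q)/r\big)}
\]
for a universal $K_0$. In particular $\psi(p)\le K_0p$ and $\psi(p)\le K_0\sqrt{pq/r}$.

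For part 1, take $r=\lceil K_0^2q/K^2\rceil\le q$. Then $\psi(p)\le K\sqrt p$ and $q^3/r=\Omega(q^2\min(K^2,q))$. For part 2, take $r=\lceil q^{2-2/\beta}\rceil\le q$. Since $\min(p,q)\le p^{2/\beta-1}q^{2-2/\beta}$, we get $\psi(p)\le K_0p^{1/\beta}$, while $q^3/r=\Omega(q^{1+2/\beta})$. Both parts follow from $q=\Theta(\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Only finitely many tiles meet $[d]$ for some value of $\theta$. Let $\omega$ consist of $\theta$ and the sign matrices of these tiles, and let $\xi$ collect their variables $\xi_\tau$. Given $(\omega,\xi)$, the vector $w$ is a centered Gaussian whose covariance is affine in $\xi$. This is condition 1 of Definition~\ref{def:mask}. The variables $\xi_\tau$ of a tile affect only the covariances between its left half and its right half.

For condition 2, consider one tile. Its values on the two halves have mean zero and variance one. Values in opposite halves are uncorrelated because $\E\xi_\tau=0$. Two values in the same half with different $\lambda_k$ use independent Gaussians. If they have the same $\lambda_k$, they use different rows of the sign matrix, and they are uncorrelated because $\mathcal S$ is invariant under negating a row. The tiles are independent and each position lies in $24$ halves, so $\E ww^\top=I$.

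For condition 3, fix $\omega$ and an active block of type $(i,j)$ and color $\sigma$, which occupies $t+A$ and $t+D+B$ in $R^\star$. The set $\iota(\mathcal B)$ contains every residue modulo $Q^2$, and $\mathcal B=\{-q,q\}^2+[-q,q]^2$. So we can write
\[
t=\theta+o+\iota(y^0)\qquad\text{with }o\in\mathcal O\text{ and }y^0\in[-q,q]^2 .
\]
Assign the tile $Y^{o,i,j}$ to this block. Its translated halves lie within $12q^2+6q\le3Z$ of $t$ and of $t+D$. By Lemma~\ref{lem:assemble}, they contain no marks outside this block, and different blocks are assigned different tiles.

The left mark indexed by $v$ corresponds to the point $y^0+y_{ij}(0,-v)$, and the right mark indexed by $u$ corresponds to $y^0+y_{ij}(u,0)$. Both points lie in $\mathcal B$, since $|u|,|v|\le q$. At the first, $\lambda_i=\lambda_i(y^0)$ and $\lambda_k=\lambda_k(y^0)+v$. At the second, $\lambda_j=\lambda_j(y^0)$ and $\lambda_k=\lambda_k(y^0)-u$. The tile therefore contributes
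\[
\frac{h(-u-v)}{216\,r\sqrt q}\sum_{\tau=1}^r\xi_\tau\,U_{\lambda_i(y^0),\tau}V_{\lambda_j(y^0),\tau}
\]
to the conditional covariance of these two marks. Add $-216\,\sigma\sqrt q\,U_{\lambda_i(y^0),\tau}V_{\lambda_j(y^0),\tau}$ to each $\xi_\tau$. This changes the expression by $-\sigma h(-u-v)$, which is the entry of $E^\star$ by Lemma~\ref{lem:hex}. It changes no other covariance on $R^\star$. Doing this for all six active blocks gives a vector $c_\omega$ with $6r$ nonzero entries, each of absolute value $216\sqrt q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
It suffices to prove the bound for each fixed $\theta$. Extend $z$ by zero outside $[d]$, and let $S$ be the variance of $\ip zw$ given $(\omega,\xi)$. Conditional Gaussianity gives $\norm{\ip zw}_{L_p}\le\sqrt p\,\norm S_{L_{p/2}}^{1/2}$.

Index the translated halves by $\ell$, and let $U_\ell$ be the sign matrix of half $\ell$. Arrange the entries of $z$ on that half in an $\mathcal I\times\mathcal I$ matrix $N_\ell$. The entry at the point $y$ goes in position $(\lambda_i(y),\lambda_k(y))$ for a left half and $(\lambda_j(y),\lambda_k(y))$ for a right half. These positions are distinct, and the other entries of $N_\ell$ are zero. Thus $\sum_\ell\norm{N_\ell}_F^2=24$.

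The contribution of half $\ell$ to $\ip zw$ has conditional variance $\norm{U_\ell^\top N_\ell}_F^2/(24r)$. The tiles are conditionally independent and each has two halves, so
\[
S\le\frac2{24r}\sum_\ell\norm{U_\ell^\top N_\ell}_F^2 .
\]
Diagonalize each $N_\ell N_\ell^\top$. The right side becomes twice a convex combination of variables $\norm{U^\top v}_2^2/r$, where $v$ is a deterministic unit vector and $U$ is uniform on $\mathcal S$.

We bound such a variable in two ways. First, $\norm{U^\top v}_2^2\le C_1^2q$ by the definition of $\mathcal S$. Second, a vector $\zeta$ of independent uniform signs satisfies $\E\exp(\ip\zeta v^2/4)\le\sqrt2$, since the even moments of $\ip\zeta v$ are at most those of a standard Gaussian. As $\mathcal S$ contains at least half of all sign matrices,
\[
\E\exp\big(\norm{U^\top v}_2^2/4\big)\le2\cdot2^{r/2}.
\]
Together these bound the $L_{p/2}$ norm of $\norm{U^\top v}_2^2$ by $C\min(r+p,q)$. The triangle inequality now gives $\norm S_{L_{p/2}}\le C(1+\min(p,q)/r)$.
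\end{proof}

\section*{Conclusion}

For Gaussian samples, a ruler that covers every distance always gives VSC $\Otilde(d/\eps^2)$. We have shown that the same is true for strictly stationary sub-gaussian samples. If strict stationarity is dropped, or if the tails are relaxed to sub-exponential, the worst ruler with $O(\sqrt d)$ marks needs $\widetilde\Theta(d^{3/2}/\eps^2)$ samples. When a ruler must work under a kurtosis bound alone, its quality is measured by $\nu(R)$, which can be large even when the ruler's size and coverage coefficient are within constant factors of the nested ruler's.

\appendix

\section{Additional Proofs: Fourier Tools}\label{app:symbol}

\begin{proof}[Proof of Fact~\ref{fact:symbol}]
The matrix $\toep(a)$ is a submatrix of the convolution operator on $\ell_2(\Z)$ with symbol $L_a$. This gives the first inequality. Bernstein's inequality gives $|L_a'|\le2\pi d\sup|L_a|$, and every $f$ is within $1/(16d)$ of $\mathcal F$ modulo $1$. Since $2\pi/16<1/2$, the second inequality follows.

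For the last inequality, consider the tents $\Lambda_{m,c}(s)=(1-|s-c|/m)_+$, for integers $m\ge1$ and $|c|\le d-m$. If $A$ and $B=A+c$ are intervals of length $m$ in $[d]$, then
\[
\Big|\sum_{|s|<d}a_{|s|}\Lambda_{m,c}(s)\Big|=\frac1m\big|\one_A^\top\toep(a)\one_B\big|\le\norm{\toep(a)}_2 .
\]
Let $F_m(s)=\min(1,(d-|s|)/m)$ for $|s|<d$, so that $F_1=1$. If $2m\le d$, then
\[
F_m-F_{2m}=\tfrac12\big(\Lambda_{m,d-m}+\Lambda_{m,m-d}\big).
\]
For the power of two $m\in(d/2,d]$ we have $F_m=\frac dm\Lambda_{d,0}-\frac{d-m}m\Lambda_{d-m,0}$, where the second term is omitted if $m=d$. Telescoping writes $F_1$ as a combination of tents whose coefficients have absolute sum at most $3+\log_2d$.
\end{proof}

\section{Additional Proofs: Denser Rulers}\label{app:dense}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Fix an integer $k\ge3$ with $8/(k+2)\le\gamma$. Implied constants in this proof may depend on $k$. Let $b$ be a large odd integer, and put $N=b^k$. The linear map $\chi(y)=\sum_{i=1}^ky_ib^{i-1}$ is a bijection from the cube $\mathcal C=\{y\in\Z^k:\norm y_\infty<b/2\}$ onto $(-N/2,N/2)$. Comparing digits from the lowest upward shows that, for $y,y'\in\Z^k$,
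\begin{equation}\label{eq:carry}
\chi(y)\equiv\chi(y')\pmod N\quad\text{and}\quad\norm{y-y'}_\infty<b\qquad\text{imply}\qquad y=y'.
\end{equation}

\smallskip\noindent\textbf{Spheres.} The squared norm takes $O(b^2)$ values on $\mathcal C$. So there is a radius $\varrho$ for which
\[
S=\{y\in\Z^k:\norm y_\infty\le b/8,\ \norm y_2=\varrho\}
\]
has $\Omega(b^{k-2})$ points. Partition $\mathcal C$ into $O(b^2)$ classes, such that the points in a class have the same Euclidean norm, the same residue $e\in\{0,1\}^k$ modulo $2$, and pairwise $\ell_\infty$ distance at most $b/8$. For $y\in\mathcal C$, define integer vectors
\[
(y^+,y^-)=\begin{cases}\big(\frac{e+y}2,\ \frac{e-y}2\big)&\text{if }\norm y_2\le\varrho,\\[2pt](2y,\ y)&\text{if }\norm y_2>\varrho .\end{cases}
\]
Then $y^+-y^-=y$ and $|\chi(y^\pm)|\le N$. For $y$ and $\tilde y$ in the same class, $y^+-\tilde y^-$ equals $(y+\tilde y)/2$ in the first case and $2y-\tilde y$ in the second. In both cases its $\ell_\infty$ norm is at most $5b/8$. Moreover,
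\begin{equation}\label{eq:match}
y^+-\tilde y^-\in S\qquad\text{implies}\qquad y=\tilde y .
\end{equation}
In the first case this follows from strict convexity of the Euclidean ball. In the second case $\norm{2y-\tilde y}_2\ge\norm y_2>\varrho$, so the difference is never in $S$.

\smallskip\noindent\textbf{The product system.} Take the system $\phi,(A_i,B_i)$ of Lemma~\ref{lem:hex}, with $q\ge q_0$ and width $Z$. Define $Z'$ by $2Z'-1=N(2Z-1)$. Every integer is uniquely of the form $\chi(y)+Ns$ with $y\in\mathcal C$ and $s\in\Z$, and it lies in $(-Z',Z')$ exactly when $|s|<Z$. Set
\begin{equation}\label{eq:product}
\phi'(\chi(y)+Ns)=\one_S(y)\,\phi(s).
\end{equation}
This formula remains true for $y\notin\mathcal C$ with $\norm y_\infty\le5b/8$. Indeed, such a $y$ is not in $S$, and by \eqref{eq:carry} $\chi(y)$ is not congruent to an element of $\chi(S)$, so both sides vanish.

For each class $\mathcal Y$ and each $1\le i\le8$, form the block
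\[
A'=\{\chi(y^-):y\in\mathcal Y\}+N\cdot A_i,\qquad B'=\{\chi(y^+):y\in\mathcal Y\}+N\cdot B_i ,
\]
where $N\cdot A_i$ is the dilate of $A_i$ by $N$. Its elements have absolute value at most $N+N(2Z-2)\le2Z'$. These blocks realize all of $(-Z',Z')$, because $y^+-y^-=y$. We thus have a block system of width $Z'=\Theta(b^kq^2)$, with $m'=O(b^2)$ blocks and $O(b^kq)$ elements in total.

By \eqref{eq:match} and \eqref{eq:product}, each block matrix is a submatrix of the tensor product of a diagonal $0/1$ matrix with some $\Phi_i$. Its norm is therefore at most $9\sqrt q$. On the other hand, $\sum_s\phi'(s)\ge|S|q^2=\Omega(b^{k-2}q^2)$.

\smallskip\noindent\textbf{Parameters.} Let $q=\max(q_0,\lceil d^{1-\alpha}\rceil)$. Let $b$ be the largest odd integer with $b^{k+2}\le c\,d^{2\alpha-1}$, where $c\in(0,1)$ depends only on $k$. Then $m'Z'=O(b^{k+2}q^2)$, so $1000m'Z'\le d$ if $c$ is small enough. Also $Z'=\Theta(d/b^2)$ for large $d$. Lemma~\ref{lem:assemble} gives a ruler $R$ and a matrix $E$ with
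\[
|R|=O(b\sqrt d+b^kq)=O(d^\alpha)
\]
and
\[
\frac{\norm E_2^2}{\norm{E_R}_2^2}=\Omega(b^{2k-4}q^3)=\Omega\big(d^{1+\alpha}b^{-8}\big)=\Omega(d^{1+\alpha-\gamma}).
\]
Lemma~\ref{lem:simple} completes the proof.
\end{proof}

\end{document}
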